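# The Minimax Regret of Structured Prediction on Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online structured prediction with a loss that admits an implicit loss embedding. Known regret bounds are sublinear only when a kernel model fits the embedded labels, and competing with the best predictor of the model on arbitrary data was left open. We solve this problem for baselines evaluated with a margin, without which the regret is linear. Regret of order $\sqrt T$, up to logarithms, is attainable for every such loss and every bounded kernel, with no dependence on the output space. We characterise the minimax regret by a new dimension of the kernel and compute it for the usual kernels. We then study learners that use the loss only at the observed labels. Their minimax regret is exactly $(\pi+o(1))\,T/\ln T$, and it is attained with one decoding step per round.

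## 1 Introduction

In online structured prediction, a learner observes an input $x_t\in\mathcal X$, chooses an output $\hat z_t\in\mathcal Z$, and pays $\Delta(\hat z_t,y_t)$ once the label $y_t\in\mathcal Y$ is revealed. The outputs may be rankings, sequences or graphs, so $\mathcal Z$ is very large and has no linear structure.

Ciliberto et al. (2020) treat such problems through an *Implicit Loss Embedding (ILE)*, that is, a factorisation $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$ in a Hilbert space. One fits a function $g$ in a vector-valued RKHS $\mathcal G$ and predicts with
$$f_g(x)\in\arg\min_{z\in\mathcal Z}\langle\psi(z),g(x)\rangle .$$
The resulting bounds do not involve the size of $\mathcal Z$, and predictions can be computed without knowing $\psi$.

Boudart, Rudi and Gaillard (2024) brought this approach online. Their rate $\tilde O(T^{3/4})$ requires some $g\in\mathcal G$ to reproduce the conditional means of $\varphi(y_t)$. Without this assumption their bound can be linear in $T$, even when some $f_g$ predicts well. They leave open how to control the regret against a baseline from the class of the estimators.

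This is the question we address. The baseline cannot be charged its bare loss, because thresholds on an interval already force linear regret. As in binary classification, we therefore use a margin $\gamma>0$:
$$R_T=\sum_{t=1}^T\Delta(\hat z_t,y_t)-\inf_{\|g\|_{\mathcal G}\le1}\sum_{t=1}^T\Delta_\gamma(g;x_t,y_t).$$
Here $\Delta_\gamma$ is the largest loss among outputs whose score is within $\gamma$ of the best. It equals the true loss of $f_g$ on every round without a near tie, however wrong $f_g$ is on that round. We also consider the structured ramp loss, which has no margin parameter.

The closest results are of three kinds.

- Margin bounds for structured prediction depend on $\ln|\mathcal Z|$ or on a factor graph (Collins, 2001; Cortes et al., 2016; Mustafa et al., 2021).
- Surrogate regret bounds charge the baseline a convex loss, which can be far larger than its true loss (Sakaue et al., 2024, 2025).
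- Raman et al. (2025) characterise general online learnability by an abstract dimension. Their result does not say whether the present problem is learnable.

**Contributions.** We first show that independence of the output space survives on arbitrary sequences. Our algorithm *MOSAIC* learns a partition of the inputs together with one output per cell. For every kernel with an intercept, it attains the minimax regret
$$\sqrt{T\operatorname{edim}(\gamma)},$$
up to logarithmic factors in the value and in the margin (Theorem 1). The *envelope dimension* $\operatorname{edim}$ measures infima of RKHS functions, and can be exponentially larger than the usual margin complexity $\gamma^{-2}$.

We then compute the rates, which are capped at order $T$ (Theorems 2 and 3).

| Kernel | Margin baseline | Ramp baseline |
|---|---|---|
| Smooth, on $[0,1]^d$ | $\tilde\Theta(\gamma^{-d/4}\sqrt T)$ | $\tilde\Theta(T^{(d+2)/(d+4)})$ |
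| Worst bounded kernel | $e^{\Theta(1/\gamma^2)}\sqrt T$, up to $\sqrt{\ln T}$ | $\Theta(T/\sqrt{\ln T})$ |

The first row covers affine, polynomial and Gaussian kernels alike. Even an affine model with one real input has the nonparametric ramp rate $T^{3/5}$.

Finally, we determine the cost of leaving the embedding implicit. Consider learners that use $\Delta$ only at the labels observed so far. Against a baseline with $V_0$ constant pieces, their minimax regret is
$$(\pi+o(1))\,\frac{T}{\ln(T/V_0)}\qquad\text{as }T/V_0\to\infty,$$
for every kernel and every fixed nontrivial margin (Theorems 4 and 5). Our second algorithm, *HALO*, attains it with one decoding step per round. The algorithms of Boudart et al. (2024) belong to this family, so no comparison inequality can give them a polynomial rate on arbitrary sequences.

**Paper outline.** Section 2 fixes the setting. Section 3 presents *MOSAIC* and the general characterisation, and Section 4 gives the explicit rates. Section 5 treats implicit learners and changing baselines. All proofs are in the appendix.

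## 2 Problem Setting and Background

Let $\mathcal H=\ell_2$, with closed unit ball $\mathbb B$. Throughout, $T\ge2$, and $c,C$ denote positive absolute constants unless stated otherwise.

**Definition 1 (ILE, Ciliberto et al., 2020).** A normalised ILE problem consists of sets $\mathcal Z,\mathcal Y$ and maps $\psi:\mathcal Z\to\mathbb B$, $\varphi:\mathcal Y\to\mathbb B$. Its loss is $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$. We assume that $z\mapsto\langle\psi(z),\theta\rangle$ attains its minimum for every $\theta\in\mathcal H$.

**Online learning framework.** At round $t$ the learner computes a distribution on $\mathcal Z$ from $x_t$ and the past data, and draws $\hat z_t$ from it. Let $\bar\ell_t$ be the mean of $\Delta(\cdot,y_t)$ under this distribution.

Our upper bounds on $\sum_t\bar\ell_t$ hold for every sequence, so they also hold when the data adapt to past predictions. By the Hoeffding–Azuma inequality, the realised loss exceeds this sum by at most $\sqrt{2T\ln(1/\delta)}$ with probability $1-\delta$.

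**The baseline.** Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$, RKHS $\mathcal F$ and feature map $\phi$. The elements of $\mathcal G=\mathcal H\otimes\mathcal F$ are the functions $g=W\phi(\cdot)$, with $\|g\|_{\mathcal G}=\|W\|_{\rm HS}$. Define
$$\operatorname{gap}_g(z,x)=\langle\psi(z),g(x)\rangle-\min_{z'}\langle\psi(z'),g(x)\rangle .$$
The margin loss and the structured ramp loss (Do et al., 2008; McAllester and Keshet, 2011) are
$$\Delta_\gamma(g;x,y)=\sup\{\Delta(z,y):\operatorname{gap}_g(z,x)\le\gamma\},$$
$$\Delta_{\rm ramp}(g;x,y)=\sup_z\{\Delta(z,y)-\operatorname{gap}_g(z,x)\}.$$
The minimax regret of the kernel is
$$\mathcal R_T(\gamma)=\sup_{\text{ILE problems}}\ \inf_{\text{learners}}\ \sup_{(x_t,y_t)_t}\Big[\sum_{t=1}^T\bar\ell_t-\inf_{\|g\|_{\mathcal G}\le1}\sum_{t=1}^T\Delta_\gamma(g;x_t,y_t)\Big].$$
In this definition the learner knows $\psi$ and $\varphi$. We define $\mathcal R_T^{\rm ramp}$ in the same way. Since $\Delta_\gamma\le\Delta_{\rm ramp}+\gamma$,
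$$\mathcal R_T^{\rm ramp}\le\mathcal R_T(\gamma)+\gamma T.\tag{1}$$
For general bounds $\|\psi\|\le c_\Delta$, $k(x,x)\le\kappa^2$ and $\|g\|_{\mathcal G}\le B$, the margin results apply after multiplying the regret by $c_\Delta$ and replacing $\gamma$ by $\gamma/(c_\Delta\kappa B)$.

**Limitations of previous works.** The standard agnostic reduction of Ben-David et al. (2009) guesses the updates of a perceptron. Each guess must name an output, which gives regret of order $\gamma^{-1}\sqrt{T\ln(T|\mathcal Z|)}$. This is void for infinite output spaces, where the ILE analysis of well-specified models still applies.

## 3 A Minimax Algorithm for Arbitrary Sequences

### 3.1 The Algorithm: *MOSAIC*

We guess which inputs can share an output, and leave the outputs themselves to gradient descent.

An *$n$-cell rule* assigns to each round $t$ a cell $i_t\in\{1,\dots,n\}$, as a function of $x_1,\dots,x_t$. It is *$\gamma$-coherent* for $g$ on $x_1,\dots,x_T$ if there are outputs $z_1,\dots,z_n$ with $\operatorname{gap}_g(z_{i_t},x_t)\le\gamma$ for all $t$. Let $K$ be the closed convex hull of $\psi(\mathcal Z)$.

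> **Algorithm 1: *MOSAIC – Mixture Of Sequential Assignments Into Cells***
>
> **Input:** a finite family $\mathcal P$ of $n$-cell rules. Each rule keeps one point of $K$ per cell.
>
> At each round $t$:
> 1. Each rule proposes the point of its current cell.
> 2. Average the proposals with exponential weights, at rate $\sqrt{2\ln|\mathcal P|/T}$, based on their past losses $\langle\cdot,\varphi(y_s)\rangle$.
> 3. Draw $\hat z_t$ from a finitely supported distribution whose mean embedding is within $1/(10T)$ of this average.
> 4. Observe $y_t$. Each rule replaces its proposal $u$ by the projection onto $K$ of $u-\sqrt{2/m}\,\varphi(y_t)$, where this is the $m$-th visit to the cell.

**Lemma 1 (Comparison Inequality).** *If some rule of $\mathcal P$ is $\gamma$-coherent for $g$ on $x_1,\dots,x_T$, then*
$$\sum_{t=1}^T\bar\ell_t\le\sum_{t=1}^T\Delta_\gamma(g;x_t,y_t)+3\sqrt{nT}+\sqrt{2T\ln|\mathcal P|}.$$

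### 3.2 Regret Bound of *MOSAIC*

**Definition 2 (Envelope Dimension).** Let $\mathcal E$ be the class of functions
$$h(x)=\inf_{p\in P_-}\langle p,g(x)\rangle-\inf_{p\in P_+}\langle p,g(x)\rangle,$$
where $\|g\|_{\mathcal G}\le1$ and $P_+,P_-$ are nonempty subsets of $\mathbb B$. We write $\operatorname{edim}(\gamma)$ for its Littlestone dimension at margin $\gamma$. This is the largest depth $n$ of an $\mathcal X$-valued binary tree such that every path $\epsilon\in\{\pm1\}^n$ has some $h\in\mathcal E$ with
$$\epsilon_i\,h\big(x_i(\epsilon_1,\dots,\epsilon_{i-1})\big)>\gamma\qquad\text{for all }i\le n.$$

This quantity depends on the kernel alone. We say that $k$ has *intercept* $w_0>0$ if some $w$ in the unit ball of $\mathcal F$ satisfies $w\ge w_0$ on $\mathcal X$. The kernel $(1+k)/2$ always has an intercept, as do Gaussian and Matérn kernels on bounded sets.

**Theorem 1 (Minimax Regret).** *Let $\gamma\in(0,1]$. For every kernel,*
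$$\mathcal R_T(\gamma)\ge\tfrac14\sqrt{T\min\{T,\operatorname{edim}(4\gamma)\}}.$$
*If the kernel has intercept $w_0$, then MOSAIC, run with a family of rules that does not depend on the loss, gives*
$$\mathcal R_T(\gamma)\le C\sqrt{T\Big(1+\operatorname{edim}\Big(\frac{w_0\gamma}{C\ln T}\Big)\Big)\ln^3T}.$$

The upper bound rests on two facts. On any sequence, about $\operatorname{edim}$ outputs suffice to serve all inputs almost optimally. Moreover, the index of a suitable output can be recovered from the signs of only $O(\ln^2T)$ functions of $\mathcal E$.

The lower bound at depth $n$ uses $n2^n$ outputs. Thus the factor $\sqrt{\ln|\mathcal Z|}$ of the standard reduction is necessary until $\ln|\mathcal Z|$ reaches the envelope dimension, and the dependence on $\mathcal Z$ essentially stops there.

**Computation time.** *MOSAIC* enumerates its rules, so it determines the statistical limit but is not efficient. Polynomial-time algorithms appear in Section 5.

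## 4 Explicit Regret Bounds

Let $\operatorname{sep}(\gamma)$ be the largest $n$ for which there exist $g$ with $\|g\|_{\mathcal G}\le1$, inputs $x_1,\dots,x_n$ and vectors $p_1,\dots,p_n\in\mathbb B$ such that
$$\langle p_j-p_i,g(x_i)\rangle>\gamma\qquad\text{for all }i\ne j.$$
Put $p_{n-1}$ in $P_+$ and $p_n$ in $P_-$, and distribute the other vectors arbitrarily. Every sign pattern on $x_1,\dots,x_{n-2}$ is then realised, so
$$\operatorname{sep}(\gamma)\le\operatorname{edim}(\gamma)+2.\tag{2}$$

**Lemma 2 (Ramp Lower Bound).** *If $2\le n\le\min\{T,\operatorname{sep}(4\gamma)\}$, then $\mathcal R_T^{\rm ramp}\ge\frac12\min\{\gamma T,\sqrt{nT}\}$.*

We call a kernel on $[0,1]^d$ *smooth* if it satisfies two conditions:

- The functions in the unit ball of $\mathcal F$ are $C^2$, with uniformly bounded gradients and Hessians.
- For some $w$ bounded below by a positive constant, $\mathcal F$ contains the product of $w$ with every affine function.

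Examples are the affine and inhomogeneous polynomial kernels, and Matérn kernels with $\nu>2$, all with $w=1$. The Gaussian kernel is smooth with $w=k(\cdot,0)$.

**Theorem 2 (Smooth Kernels).** *For a smooth kernel on $[0,1]^d$ and all sufficiently small $\gamma$, we have $\operatorname{edim}(\gamma)=\Theta(\gamma^{-d/2})$. Consequently,*
$$\mathcal R_T(\gamma)=\tilde\Theta\big(\min\{T,\gamma^{-d/4}\sqrt T\}\big),\qquad\mathcal R_T^{\rm ramp}=\tilde\Theta\big(T^{\frac{d+2}{d+4}}\big).$$
*The notation hides constants and powers of $\ln T$ that depend only on $k$ and $d$.*

Smoothness beyond order two does not help, because an infimum of smooth functions is in general only semiconcave.

**Theorem 3 (Dimension-Free Rates).** *For every kernel and every $\gamma\in(0,1]$,*
$$\mathcal R_T(\gamma)\le e^{C/\gamma^2}\sqrt T+\frac C\gamma\sqrt{T\ln T},\qquad\mathcal R_T^{\rm ramp}\le\frac{CT}{\sqrt{\ln T}}.$$
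*For the linear kernel on the unit ball of $\ell_2$ and every $\gamma\le c$,*
$$\mathcal R_T(\gamma)\ge c\min\{T,e^{c/\gamma^2}\sqrt T\},\qquad\mathcal R_T^{\rm ramp}\ge\frac{cT}{\sqrt{\ln T}}.$$

## 5 Implicit and Non-Stationary Structured Prediction

A learner is *implicit* if its distribution at round $t$ depends on $\psi$ only through the functions $\Delta(\cdot,y_1),\dots,\Delta(\cdot,y_{t-1})$. It may know $\mathcal Z,\mathcal Y,k$ and even $\varphi$, and its computation is unrestricted.

This covers decoding rules $\arg\min_z\sum_{s<t}\beta_s\Delta(z,y_s)$ whose weights and tie-breaking use only this information. In particular, it covers the two algorithms of Boudart et al. (2024).

We now let the baseline change over time. We say that $g_1,\dots,g_T$, all of norm at most one, have $V_0$ pieces if they change at most $V_0-1$ times.

### 5.1 Regret Bound

**Theorem 4 (Regret Bound of *HALO*).** *Run Algorithm 2 with integers $N,L\ge2$. For every ILE problem, kernel, data sequence, baseline with $V_0$ pieces and $\gamma\in(0,1]$,*
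$$\sum_{t=1}^T\bar\ell_t\le\sum_{t=1}^T\Delta_\gamma(g_t;x_t,y_t)+\frac{\pi T}{\ln L}+2NLV_0+CTN^{-\gamma^2/16}.$$
*The same bound holds for $\Delta_{\rm ramp}$, with the last term replaced by $CT/\sqrt{\ln N}$.*

**Theorem 5 (Lower Bound for Implicit Learners).** *Suppose that $0<\gamma<\sqrt{k(x_0,x_0)}$ for some input $x_0$. Let $1\le V_0\le T$ and $m=\lfloor T/V_0\rfloor$. For every implicit learner there are a finite ILE problem, a data sequence and a baseline with $V_0$ pieces such that*
$$\sum_{t=1}^T\bar\ell_t-\sum_{t=1}^T\Delta_\gamma(g_t;x_t,y_t)\ge\frac{\pi V_0m}{\ln m+7}.$$

Write $\Lambda=\ln(T/V_0)$, and take $N=\lceil e^{\sqrt\Lambda}\rceil$ and $L=\lceil e^{\Lambda-2\sqrt\Lambda}\rceil$. For each fixed $\gamma$, the last two terms of Theorem 4 are $o(T/\Lambda)$ as $\Lambda\to\infty$. The two theorems then match, including the constant $\pi$. With $V_0=1$ and $N=L=\lceil T^{1/3}\rceil$, *HALO* also attains the optimal dimension-free ramp rate of Theorem 3.

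With a single input, these results concern prediction with expert advice when the loss matrix has max-norm at most one. This variant of the low-rank experts problem (Hazan et al., 2016) was treated by Foster et al. (2017), with bounds that depend on the number of experts. Theorems 4 and 5 give its exact rate when that number is unrestricted.

### 5.2 Algorithm Design

Complete the kernel so that it has unit diagonal:
$$\tilde k(x,x')=k(x,x')+\sqrt{(1-k(x,x))(1-k(x',x'))}.$$
Define the weights
$$a_j=\frac1{j+1/2}-\frac1L\quad(0\le j<L),\qquad H=\sum_{j<L}a_j.$$

> **Algorithm 2: *HALO – HArmonic Leader Over random cells***
>
> **Input:** a kernel $k$ and integers $N,L\ge2$.
>
> At each round $t$:
> 1. Draw fresh independent centred Gaussian processes $G_1,\dots,G_N$ on $x_1,\dots,x_t$, with covariance $\tilde k$. Put round $s$ in the cell $\arg\max_\nu G_\nu(x_s)$.
> 2. List the past labels in the cell of round $t$, most recent first.
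> 3. Draw $j$ with probability $a_j/H$ and discard the first $j$ labels. Call the remaining ones $y_{(0)},y_{(1)},\dots$
> 4. Predict $\hat z_t\in\arg\min_z\sum_{l<L}a_l\,\Delta(z,y_{(l)})$. Omit missing terms, and break ties by a fixed rule.

The weights are nonnegative and do not depend on the loss. A round costs $O(Nt^2)$ arithmetic operations and one decoding step.

If the embedding is known, one may instead run gradient descent in the same random cells. The proofs of Lemma 1 and Theorem 4 then give regret $3\sqrt{NT}+CTN^{-\gamma^2/16}$. For $N=\lceil\sqrt T\rceil$ this is $O(T^{1-\gamma^2/32})$, with polynomially many projections.

**Related techniques.** Partitions by the largest Gaussian projection come from Karger et al. (1998). Averages of the past at many scales are used in selective prediction (Qiao and Valiant, 2019) and in calibration (Peng, 2025; Fishelson et al., 2025). The calibration results already give sublinear implicit regret in the absence of inputs. We also recall harmonic weights and the discrete Hilbert transform being used in recent work on calibration, and do not claim that device as new. What we add is the sharp constant, the matching lower bound and the comparison with kernel baselines.

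# APPENDIX

## A Proofs of Lemma 1 and Theorem 1: Regret Bound of *MOSAIC*

**Proof of Lemma 1.** The losses lie in $[-1,1]$, so exponential weights has regret at most $\sqrt{2T\ln|\mathcal P|}$ against the coherent rule (Cesa-Bianchi and Lugosi, 2006).

Projected gradient descent with nonincreasing steps $\eta_s$, diameter at most $2$ and gradients of norm at most $1$ has regret at most $2/\eta_m+\frac12\sum_{s\le m}\eta_s$ after $m$ steps (Zinkevich, 2003). For our steps this is at most $2\sqrt{2m}$.

Apply this bound in cell $i$ with comparator $\psi(z_i)$. By Cauchy–Schwarz, the regrets of the cells sum to at most $2\sqrt{2nT}$. Coherence gives $\Delta(z_{i_t},y_t)\le\Delta_\gamma(g;x_t,y_t)$. Step 3 of the algorithm adds at most $1/10\le(3-2\sqrt2)\sqrt{nT}$ in total. ∎

**Proof of the upper bound in Theorem 1.** Set
$$J=\lceil\log_2(4T)\rceil,\qquad\Xi=\ln(8TJ),\qquad\sigma=\frac\gamma{2\Xi},\qquad\gamma'=\frac{\sigma w_0}{16}.$$
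Let $E=\operatorname{edim}(\gamma')$, which we may assume finite, and let $D=\operatorname{sep}(\gamma/2)$. By (2), $D\le E+2$. Let $n=2^b$ be the smallest power of two that is at least $\min\{T,2D\ln T+1\}$. Then $2\le n<2T$. We identify the cells with $\{0,1\}^b$.

**Step 1: The family of rules.** A sequence of signs is *faithful* to $h\in\mathcal E$ if it equals $\operatorname{sign}h(x_t)$ whenever $|h(x_t)|>\gamma'$. Following Ben-David et al. (2009), we build at most $(T+1)^E$ online sign predictors such that, for every $h$ and every input sequence, one of them is faithful.

A predictor is indexed by a set $S$ of at most $E$ rounds. It keeps a class $\mathcal E'$, initially $\mathcal E$. At most one of the two classes $\{h\in\mathcal E':\pm h(x_t)>\gamma'\}$ has the same dimension as $\mathcal E'$, where the empty class has dimension $-1$. The default sign is one whose class has the larger dimension. On rounds of $S$, the predictor outputs the opposite sign and restricts $\mathcal E'$ to the corresponding class.

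Given $h$, put in $S$ each round where the default is unfaithful. Each restriction keeps $h$ and lowers the dimension, so $|S|\le E$.

A rule consists of one such predictor for every triple $(j,l,v)$, where $j\le J$ is a trial, $l\le b$ is a bit position and $v\in\{0,1\}$. A trial *succeeds* at round $t$ if, for every $l$, exactly one $v$ receives the sign $+$. The rule outputs the bit string of the first successful trial, or an arbitrary cell if there is none. Hence
$$\ln|\mathcal P|\le2bJE\ln(T+1).$$
Now fix $g$ and the inputs. We show that some rule is coherent.

**Step 2: A few outputs serve all rounds.** Say that round $s$ *covers* round $t$ if $\operatorname{gap}_g(f_g(x_s),x_t)\le\gamma/2$. Every round covers itself. By the definition of $D$, a set in which no round covers another has at most $D$ elements.

In any set of $m$ rounds, some round covers at least $m/(2D)$ of them. Otherwise, the graph joining two rounds when either covers the other would have average degree less than $m/D-2$. By Turán's theorem it would have an independent set of size greater than $D$.

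Greedy selection therefore covers all rounds using at most $\min\{T,2D\ln T+1\}$ of them. Repeating outputs if necessary, we obtain $(z_i)_{i\in\{0,1\}^b}$ with
$$\min_i\operatorname{gap}_g(z_i,x_t)\le\gamma/2\qquad\text{for all }t.$$

**Step 3: Isolating one output.** We use random perturbations, in the manner of Mulmuley et al. (1987). Take independent standard exponential variables $\xi_{j,i}$ and set
$$s_{j,i}(x)=\langle\psi(z_i),g(x)\rangle-\sigma\xi_{j,i}w(x).$$
Fix $j$ and $t$. Given the other variables, $i$ is the unique minimiser at $x_t$ exactly when $\xi_{j,i}$ exceeds some threshold $\theta$. It leads by more than $\sigma w(x_t)/2$ exactly when $\xi_{j,i}>\theta+1/2$.

For every real $\theta$ we have $\mathbb P(\xi>\theta+1/2)\ge e^{-1/2}\,\mathbb P(\xi>\theta)$. Summing over $i$, such a lead occurs with probability at least $e^{-1/2}>1/2$.

The probability that some round has no such lead in any trial is thus at most $T2^{-J}\le1/4$. The probability that some $\xi_{j,i}$ exceeds $\Xi$ is at most $nJe^{-\Xi}\le1/4$. Fix a realisation for which neither event occurs. Since $0<w\le1$, every minimiser $i$ of every trial satisfies
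$$\operatorname{gap}_g(z_i,x_t)\le\gamma/2+\sigma\Xi=\gamma.\tag{3}$$

**Step 4: Reading the index from signs.** Define
$$h_{j,l,v}=\frac12\Big(\min_{i:\,i_l\ne v}s_{j,i}-\frac{\sigma w}4-\min_{i:\,i_l=v}s_{j,i}\Big).$$
This function belongs to $\mathcal E$. To see this, use $(g\oplus w)/\sqrt2$ together with the vectors $(\psi(z_i)\oplus o_i)/\sqrt2$, where $o_i=-\sigma\xi_{j,i}-\frac\sigma4\mathbb 1[i_l\ne v]\in[-1,1]$.

Consider a rule whose predictors are faithful to these functions. If $(j,l,v)$ receives the sign $+$, then $h_{j,l,v}(x_t)\ge-\gamma'$, so
$$\min_{i_l\ne v}s_{j,i}(x_t)-\min_{i_l=v}s_{j,i}(x_t)\ge\frac{\sigma w_0}4-2\gamma'>0.$$
Every minimiser of trial $j$ then has $i_l=v$. Hence a successful trial returns a minimiser.

If the minimiser $i$ of trial $j$ leads by more than $\sigma w(x_t)/2$, then $h_{j,l,i_l}(x_t)>\sigma w_0/8>\gamma'$ for all $l$, so the trial succeeds. Every round therefore has a successful trial, and the rule is $\gamma$-coherent by (3).

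Lemma 1 concludes, since $n=O((E+1)\ln T)$ and $b,J,\Xi=O(\ln T)$. ∎

## B Proofs of Theorem 1 and Lemma 2: Lower Bounds

We place one copy of the outputs in a separate subspace for each sign pattern. Magen and Shamir (2023) use a similar device to shatter points with vector-valued linear predictors.

We first record an elementary fact. Let $p,p',e\in\mathbb B$ and suppose $\langle p'-p,\theta\rangle>4\gamma$. The vectors $q=(p-\theta/\|\theta\|)/2$ and $q'=(p'-e)/2$ lie in $\mathbb B$ and satisfy
$$\langle q,\theta\rangle<-2\gamma,\qquad\langle q'-q,\theta\rangle>2\gamma.\tag{4}$$
The two inequalities follow from $\langle p',\theta\rangle\le\|\theta\|$ and $\langle e,\theta\rangle\le\|\theta\|$ respectively.

**Proof of the lower bound in Theorem 1.** Let $n=\min\{T,\operatorname{edim}(4\gamma)\}$. If $n=0$, a problem with one output proves the claim. Otherwise take a shattered tree of depth $n$.

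**Step 1: The problem.** For a path $\epsilon$, let $(g_\epsilon,P^\epsilon_\pm)$ be a witness, and let $\theta_{\epsilon,i}$ be the value of $g_\epsilon$ at the $i$-th input of the path. Choose $p_{\epsilon,i}\in P^\epsilon_{\epsilon_i}$ with
$$\langle p_{\epsilon,i},\theta_{\epsilon,i}\rangle<\inf_{p\in P^\epsilon_{-\epsilon_i}}\langle p,\theta_{\epsilon,i}\rangle-4\gamma,$$
and put $q_{\epsilon,i}=(p_{\epsilon,i}-\theta_{\epsilon,i}/\|\theta_{\epsilon,i}\|)/2$.

Let $U_\epsilon$ be isometries of $\mathcal H$ onto mutually orthogonal subspaces, all orthogonal to a unit vector $v$. The outputs are the pairs $(\epsilon,i)$, the labels are $y=\pm1$, and
$$\psi(\epsilon,i)=\tfrac12(U_\epsilon q_{\epsilon,i}+\epsilon_iv),\qquad\varphi(y)=-yv.$$
Thus $\Delta((\epsilon,i),y)=-\epsilon_iy/2$. One may add unused labels so that the vectors $\varphi(y)$ span $\mathcal H$; the argument is unaffected.

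Consider the baseline $U_\epsilon g_\epsilon$ at the $i$-th input of the path $\epsilon$. By (4), the output $(\epsilon,i)$ has score less than $-\gamma$. Outputs of other copies have score zero. Outputs $(\epsilon,j)$ with $\epsilon_j\ne\epsilon_i$ score more than $\gamma$ above $(\epsilon,i)$. The margin loss of the baseline is therefore exactly $-\epsilon_iy/2$.

**Step 2: The sequence.** Split time into $n$ blocks of length at least $T/(2n)$, and draw independent uniform labels. During block $i$, present the current input of the tree. Then let $\epsilon_i$ be the sign of the sum $S_i$ of the labels in the block, breaking ties arbitrarily.

The learner has expected loss zero, and the baseline of the final path has loss $-\frac12\sum_i|S_i|$. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{T/(4n)}$. The expected regret is at least $\frac14\sqrt{nT}$, so some sequence attains this value. ∎

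**Proof of Lemma 2.** Let $g,(x_i),(p_i)$ witness $\operatorname{sep}(4\gamma)\ge n$, and put $q_i=(p_i-g(x_i)/\|g(x_i)\|)/2$. Split time into blocks $I_1,\dots,I_n$ of length at most $2T/n$. Let $a=\frac12\min\{\gamma,\sqrt{n/T}\}$.

Take isometries $U_\epsilon$, now indexed by $\epsilon\in\{\pm1\}^T$, with mutually orthogonal ranges. Take orthonormal vectors $v_1,\dots,v_T$ orthogonal to these ranges. Define
$$\psi(\epsilon,i)=\tfrac12U_\epsilon q_i+a\sum_{t\in I_i}\epsilon_tv_t,\qquad\varphi(t,s)=-sv_t\quad(s=\pm1).$$
Then $\|\psi\|^2\le3/4$, and every loss lies in $[-a,a]$.

Draw $\epsilon$ uniformly. At round $t\in I_i$, present the input $x_i$ and the label $(t,\epsilon_t)$. The learner has expected loss zero.

Under the baseline $U_\epsilon g$, the output $(\epsilon,i)$ has gap zero and loss $-a$. By (4), every other output has gap greater than $\gamma\ge2a$. The ramp loss is therefore $-a$ in every round, and the expected regret is at least $aT$. ∎

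## C Proofs of Theorems 2 and 3: Explicit Regret Bounds

**Proof of Theorem 2.** Constants here may depend on $k$ and $d$.

**Step 1: Upper bound on the dimension.** We use the theorem of Bronshtein (1976): a uniformly bounded and uniformly Lipschitz class of convex functions on $[0,1]^d$ has metric entropy $O(\varepsilon^{-d/2})$ in supremum norm.

Each function $\langle p,g(\cdot)\rangle$ lies in the unit ball of $\mathcal F$. Let $C_0$ bound the Hessians on this ball. Then
$$x\mapsto\tfrac{C_0}2\|x\|^2-\inf_{p\in P}\langle p,g(x)\rangle$$
is a supremum of uniformly bounded, uniformly Lipschitz convex functions. Every element of $\mathcal E$ is a difference of two such suprema. Hence $\mathcal E$ has a $\gamma$-cover of size $\exp(O(\gamma^{-d/2}))$.

The witnesses of two paths in a shattered tree differ by more than $2\gamma$ at the node where the paths split. So $2^{\operatorname{edim}(\gamma)}$ is at most the size of the cover.

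**Step 2: Lower bound on the dimension.** Take a grid of at least $\delta^{-d}$ points $x_i$ at mutual distance at least $\delta$. Put
$$g(x)=c_1w(x)\,(x,1),\qquad p_i=c_2\,(-2x_i,\|x_i\|^2),$$
with $c_1,c_2>0$ small enough for the norm constraints. Then
$$\langle p_j-p_i,g(x_i)\rangle=c_1c_2\,w(x_i)\,\|x_i-x_j\|^2.$$
Thus $\operatorname{sep}(\gamma)=\Omega(\gamma^{-d/2})$, and (2) gives the same bound for $\operatorname{edim}$ when $\gamma$ is small.

**Step 3: The rates.** The margin rate follows from Theorem 1. For the ramp rate, apply (1) and Lemma 2 with $\gamma$ of order $T^{-2/(d+4)}$ and $n$ of order $T^{d/(d+4)}$. ∎

**Proof of Theorem 3.** Let $M=\lceil144/\gamma^2\rceil$ and $\varepsilon=M^{-1/2}$.

**Step 1: Reduction to $M$ coordinates.** Write the singular value decomposition $W=\sum_i\sigma_i\,u_i\otimes v_i$, with nonincreasing $\sigma_i$ and $\sum_i\sigma_i^2\le1$. Define
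$$Af=(\sigma_i\langle v_i,f\rangle)_{i\le M},\qquad Ub=\sum_{i\le M}b_iu_i.$$
Then $\|A\|_{\rm HS}\le1$ and $\|W-UA\|_{\rm op}\le\varepsilon$. Cauchy–Schwarz also gives $\|A\phi(x)\|_1\le1$.

The cells are the elements of
$$\mathcal C=\{b\in M^{-1}\mathbb Z^M:\|b\|_1\le1\},\qquad|\mathcal C|\le2^M\binom{2M}M\le8^M.$$
Rounding towards zero shows that every $A\phi(x)$ is within Euclidean distance $\varepsilon$ of $\mathcal C$.

**Step 2: The rules.** A rule is a list of at most $M$ corrections $(t,b)$, with $b\in\mathcal C$ and distinct times. It keeps an operator $\hat A$, initially zero. On a round without correction, it outputs a nearest cell to $\hat A\phi(x_t)$. On a correction $(t,b)$, it outputs $b$ and adds $(b-\hat A\phi(x_t))\otimes\phi(x_t)$ to $\hat A$. There are at most $(1+8^MT)^M$ rules.

Given $g$, make a correction whenever $e=(A-\hat A)\phi(x_t)$ has norm greater than $2\varepsilon$. Use a cell $b=A\phi(x_t)+r$ with $\|r\|\le\varepsilon$. The quantity $\|A-\hat A\|_{\rm HS}^2$ then changes by at most
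$$-2\langle e,e+r\rangle+\|e+r\|^2=\|r\|^2-\|e\|^2\le-3/M.$$
So at most $M/3$ corrections are needed.

On every round, the chosen cell $b$ satisfies $\|b-A\phi(x_t)\|\le5\varepsilon$, and hence $\|Ub-g(x_t)\|\le6\varepsilon$. A minimiser $z_b$ of $\langle\psi(z),Ub\rangle$ thus has gap at most $12\varepsilon\le\gamma$. The rule is coherent, and Lemma 1 gives
$$\mathcal R_T(\gamma)\le3\sqrt{8^MT}+\sqrt{2TM(3M+\ln T)}.$$
This is the first upper bound. The second follows from (1), taking $\gamma$ to be a large constant times $1/\sqrt{\ln T}$. If that value exceeds one, use the trivial bound $2T$.

**Step 3: Lower bounds.** Take a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-d/8}$ of the cube. The subset therefore has at least $e^{d/8}$ points $x_i$.

Let $g$ be the projection onto these $d$ coordinates, divided by $\sqrt d$, and let $p_i=-x_i$. Then $\|g\|_{\mathcal G}=1$ and $\langle p_j-p_i,g(x_i)\rangle\ge1/(2\sqrt d)$ for $i\ne j$. Hence $\operatorname{sep}(\gamma)\ge e^{d/8}$ whenever $\gamma<1/(2\sqrt d)$.

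Theorem 1 and (2) give the margin bound. Lemma 2, with $d=\lceil8\ln T\rceil$, $\gamma=1/(16\sqrt d)$ and $n=T$, gives the ramp bound. ∎

## D Proof of Theorem 4: Regret Bound of *HALO*

Fix the data. Drawing the Gaussian processes once for all rounds does not change the law of any single prediction, so we analyse that version.

**Step 1: Comparing the future with the past in one cell.** Let $y_1,\dots,y_m$ be the labels of a cell, in order. Set $\varphi_t=\varphi(y_t)$ for $1\le t\le m$, and $\varphi_t=0$ otherwise. For $2-L\le i\le m$, let $z_i$ be the decoded minimiser of $\sum_ja_j\langle\psi(z),\varphi_{i-1-j}\rangle$, and put $u_i=\psi(z_i)$. Set $u_i=0$ for all other $i$.

At its $t$-th visit to the cell, the algorithm plays $z_{t-j}$ with probability $a_j/H$. Define
$$F=\sum_{i}\sum_ja_j\langle u_i,\varphi_{i+j}\rangle,\qquad P=\sum_{i}\sum_ja_j\langle u_i,\varphi_{i-1-j}\rangle.$$
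The expected loss in the cell is $F/H$.

The difference $F-P$ is the inner product of $(u_i)$ with a convolution of $(\varphi_t)$. The Fourier multiplier of this convolution has modulus
$$\Big|\sum_ja_j\big(e^{\mathrm ij\theta}-e^{-\mathrm i(j+1)\theta}\big)\Big|=4\,\Big|\sum_{j<L}\Big(1-\frac{2j+1}{2L}\Big)\frac{\sin((2j+1)\theta/2)}{2j+1}\Big|.$$
The last sum is a Fejér mean of the square wave $\frac\pi4\operatorname{sign}(\sin u)$, evaluated at $u=\theta/2$. Fejér means do not increase the supremum norm, so the modulus is at most $\pi$. By Plancherel's theorem in $\ell_2(\mathbb Z;\mathcal H)$,
$$F-P\le\pi\sqrt{(m+L)m}\le\pi(m+L/2).\tag{5}$$

**Step 2: Bounding the past loss.** Let $z_1^*,\dots,z_m^*$ be outputs with at most $V_0-1$ changes. By optimality of $z_i$,
$$P\le\sum_{i=1}^m\sum_ja_j\langle\psi(z_i^*),\varphi_{i-1-j}\rangle.$$
Replace $z_i^*$ by $z^*_{i-1-j}$ in each nonzero term. This affects at most $L(V_0-1)$ values of $i$, each by at most $2H$. Afterwards, every label has total weight $H$, except possibly the last $L$, whose weights lie in $[0,H]$. Hence
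$$P/H\le\sum_{t=1}^m\Delta(z_t^*,y_t)+L+2L(V_0-1).$$
An integral comparison gives $H\ge\ln L$. We also have $H\ge5/3>\pi/2$. With (5),
$$F/H\le\sum_{t=1}^m\Delta(z_t^*,y_t)+\frac{\pi m}{\ln L}+2LV_0.\tag{6}$$

**Step 3: Random cells are almost coherent.** The kernel $\tilde k$ has the unit-norm feature map $\tilde\phi(x)=\phi(x)\oplus\sqrt{1-k(x,x)}$. Realise each $G_\nu$ as an isonormal process on $\mathcal F\oplus\mathbb R$, with $G_\nu(x)=G_\nu(\tilde\phi(x))$.

Fix $g=W\phi(\cdot)$ of norm at most one, and extend $W$ by zero on the added coordinate. With $(e_i)$ an orthonormal basis of $\mathcal H$, put
$$\Gamma_\nu=\sum_iG_\nu(W^*e_i)\,e_i.$$
The series converges because $W$ is Hilbert–Schmidt. Let $z_{\nu,g}$ minimise $\langle\psi(z),\Gamma_\nu\rangle$.

For a fixed input $x$, Gaussian orthogonal decomposition gives $\Gamma_\nu=G_\nu(x)\,g(x)+E_\nu$. The vectors $E_\nu$ are identically distributed centred Gaussians, are independent of $(G_{\nu'}(x))_{\nu'}$, and satisfy $\mathbb E\|E_\nu\|^2\le1$.

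Let $\nu$ be the cell of $x$ and $\mu=\max_{\nu'}G_{\nu'}(x)$. By independence, the selected vector $E_\nu$ has the law of $E_1$. When $\mu>0$, optimality of $z_{\nu,g}$ yields
$$\operatorname{gap}_g(z_{\nu,g},x)\le2\|E_\nu\|/\mu.$$
The usual lower bound on the Gaussian tail gives
$$\mathbb P(\mu<\sqrt{\ln N})\le\exp\big(-c\sqrt{N/\ln N}\big)\le C/N.$$
Diagonalising the covariance and applying Jensen's inequality gives $\mathbb E\exp(\|E_\nu\|^2/4)\le\sqrt2$. Gaps never exceed $2$, so
$$\mathbb P\big(\operatorname{gap}_g(z_{\nu,g},x)>\gamma\big)\le CN^{-\gamma^2/16},\qquad\mathbb E\operatorname{gap}_g(z_{\nu,g},x)\le\frac C{\sqrt{\ln N}}.\tag{7}$$

**Step 4: Summing over the cells.** In cell $\nu$, apply (6) with comparator $z_t^*=z_{\nu,g_t}$ at round $t$. Summing over the cells bounds the regret against $(z_t^*)$ by $\pi T/\ln L+2NLV_0$. Moreover,
$$\Delta(z_t^*,y_t)\le\Delta_\gamma(g_t;x_t,y_t)+2\cdot\mathbb 1[\operatorname{gap}_{g_t}(z_t^*,x_t)>\gamma],$$
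$$\Delta(z_t^*,y_t)\le\Delta_{\rm ramp}(g_t;x_t,y_t)+\operatorname{gap}_{g_t}(z_t^*,x_t).$$
Taking expectations and using (7) proves both claims. ∎

## E Proof of Theorem 5: Lower Bound for Implicit Learners

We combine a chain of short-lived leaders, as in Hazan and Koren (2016), with the classical factorisation of the triangular matrix (Kwapień and Pełczyński, 1970; Mathias, 1993).

**Step 1: Factorising the triangular matrix.** For $0\le l<m$, put
$$\omega_l=\frac{(2l+1)\pi}m,\qquad c_l=\frac1m\sum_{j=0}^{m-1}e^{-\mathrm i\omega_lj},\qquad\text{so that}\quad|c_l|=\frac1{m\sin(\omega_l/2)}.$$
By Fourier inversion, $\sum_lc_le^{\mathrm i\omega_lj}=1$ for $0\le j<m$. Since $e^{\mathrm i\omega_lm}=-1$, the sum equals $-1$ for $-m\le j<0$. Thus, for $1\le r,t\le m$,
$$\mathbb 1[r>t]=\frac12-\frac12\sum_lc_l\,e^{\mathrm i\omega_lt}e^{-\mathrm i\omega_lr}.$$
Let $\Gamma=\frac12(1+\sum_l|c_l|)$. Split the modulus of each coefficient evenly between the two factors, and view $\mathbb C^{m+1}$ as a real Hilbert space. We obtain unit vectors $\alpha_r,\beta_t$ with
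$$\langle\alpha_r,\beta_t\rangle=\mathbb 1[r>t]/\Gamma.$$
The inequality $1/\sin u\le1/u+1/(\pi-u)$ on $(0,\pi)$ gives
$$\Gamma\le\frac12+\frac1\pi\sum_{l<m}\frac1{l+1/2}\le\frac12+\frac{2+\ln m}\pi.$$
Hence $a=1/(1+\Gamma)$ satisfies $a>\pi/(\ln m+7)$.

**Step 2: One segment.** Fix a small $\rho>0$. Take a finite set of outputs, and give each one an independent rank $r(z)\in\{1,\dots,m+1\}$ with $\mathbb P(r(z)>t)=\rho^t$ for $0\le t\le m$. Take enough outputs that some rank equals $m+1$ with probability at least $1-\rho$. The labels are $1,\dots,m$, and
$$\varphi(t)=a\Gamma\beta_t\oplus a,\qquad\psi(z)=\begin{cases}(-\alpha_{r(z)})\oplus0&\text{if }r(z)\le m,\\0\oplus(-1)&\text{if }r(z)=m+1.\end{cases}$$
These vectors have norm at most one, $\varphi$ does not depend on the ranks, and $\Delta(z,t)=-a\,\mathbb 1[r(z)>t]$.

Present $x_t=x_0$ and $y_t=t$. Before round $t$, an implicit learner knows only the values $\min\{r(z),t\}$. Given these values, each output has rank greater than $t$ with probability at most $\rho$. Hence $\mathbb E\bar\ell_t\ge-a\rho$.

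Take the baseline
$$g(x)=\frac{k(x,x_0)}{\sqrt{k(x_0,x_0)}}\,(0\oplus1),$$
which has norm one. At $x_0$, outputs of rank $m+1$ have score $-\sqrt{k(x_0,x_0)}<-\gamma$, and all others have score zero. If an output of rank $m+1$ exists, the margin loss is $-a$ in every round. Otherwise it is at most zero. The expected regret on the segment is therefore at least $ma(1-2\rho)$.

**Step 3: Several segments.** Take $V_0$ independent copies of this problem in orthogonal subspaces and present them in turn. Fill any remaining rounds with a label whose embedding is zero.

Outputs of other copies have loss zero and score zero on the current segment, so Step 2 applies to each segment. The expected regret is at least $V_0ma(1-2\rho)$. For small enough $\rho$ this exceeds $\pi V_0m/(\ln m+7)$, and some realisation of the ranks attains the bound. ∎
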